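\documentclass[journal,onecolumn,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ws}{w_{\star}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\csign}{csign}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\Null}{Null}

\begin{document}

\title{A Short Proof of Piecewise Linearity of the\\ Min-Norm Solution Map of the sGMC Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Yamada proved that the minimum $\ell_2$-norm solution of the scaled generalized minimax concave (sGMC) model, which includes LASSO, is continuous and piecewise linear in the data and the regularization parameter. They also showed that its linear zones are convex cones, in one-to-one correspondence with their sign patterns. We give a short elementary proof of these results. To each sign pattern we attach one cone of directions that does not depend on the parameters. An inequality over this cone defines a closed convex region on which the min-norm solution is linear, and every linear zone is one of these regions. Continuity of the min-norm solution, and of the whole solution set, then comes out as a consequence. No Lagrange multipliers or stability theorems for polyhedra are used. We also show by a $2\times3$ example that the general-position hypothesis in the last part of the theorem cannot be dropped, contrary to a conjecture of Zhang and Yamada.
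\end{abstract}

\section{Introduction}

Sparse least-squares methods estimate a vector $x\in\R^n$ from an observation $y\in\R^m$ and a matrix $A\in\R^{m\times n}$ by solving
\begin{equation}\label{eq:model}
\underset{x\in\R^n}{\text{minimize}}\quad \tfrac12\norm{y-Ax}_2^2+\lambda\Psi(x),\qquad \lambda>0 .
\end{equation}
The choice $\Psi=\norm{\cdot}_1$ gives LASSO \cite{tib96}, whose solutions can be followed along a piecewise linear path in $\lambda$ \cite{osborne,efron}. To lessen the shrinkage of large components, Selesnick \cite{selesnick} introduced nonconvex penalties for which \eqref{eq:model} remains convex. The \emph{scaled generalized minimax concave} (sGMC) model uses the penalty
\begin{equation}\label{eq:penalty}
\Psi(x)=\norm{x}_1-\min_{z\in\R^n}\Big(\norm{z}_1+\frac{\rho}{2\lambda}\norm{A(x-z)}_2^2\Big),\qquad \rho\in[0,1),
\end{equation}
and is LASSO when $\rho=0$.

The solution need not be unique. Zhang and Yamada \cite{zy} described how the solution of minimum $\ell_2$-norm depends jointly on the data and $\lambda$, for arbitrary $A$. Their main theorem \cite[Thm.~3]{zy} gives piecewise linearity and the structure of the linear zones, and its proof uses a separate continuity theorem \cite[Thm.~2]{zy}. This paper derives both theorems from one short proposition.

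\subsection{Our Contributions}
\begin{enumerate}[label=\arabic*)]
\item For each sign pattern $s$ we write down a linear map $L_s$ and a relatively closed convex cone $Z_s$ of parameters $p$ such that the min-norm solution $\ws$ satisfies
\begin{equation}\label{eq:sandwich0}
\{p \mid \sign(\ws(p))=s\}\ \subset\ Z_s\ \subset\ \{p\mid \ws(p)=L_sp\}.
\end{equation}
From this we obtain all three parts of \cite[Thm.~3]{zy}, restated as Theorem~\ref{thm:zones}. We also obtain an exact description of each zone for arbitrary $A$.

\item The same argument applies to the solution nearest to any fixed point. This gives all of \cite[Thm.~2]{zy}, with a global Lipschitz bound in the data and $\lambda$ (Theorem~\ref{thm:cont}).

\item We disprove the conjecture in \cite[Remark~5]{zy} that part (c) of the main theorem holds for every $A$ (Remark~\ref{rem:example}).
\end{enumerate}
The E-LARS algorithm of \cite{zy} is not treated here.

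\subsection{Related Works}
Piecewise linear LASSO paths go back to Osborne et al.\ \cite{osborne} and Efron et al.\ \cite{efron}. R.~J.~Tibshirani \cite{tib13} studied nonunique solutions, and Bringmann et al.\ \cite{bringmann} gave a homotopy method that does not need the ``one-at-a-time'' condition.

Several works after \cite{zy} let the data vary. Everink et al.\ \cite[Sec.~3.4]{everink} prove piecewise linearity for polyhedral regularizers when the solution is always unique, and get continuity by gluing closed convex pieces. Meng et al.\ \cite{meng} prove Lipschitz continuity of the LASSO solution set for $A$ of full row rank, and Yang et al.\ \cite{yang} obtain local Lipschitz results for more general losses and regularizers. Both rely on the Lipschitz continuity of mappings with a convex polyhedral graph. Han and Pang \cite{hanpang} study the existence of continuous selections for parametric variational inequalities. We know of no proof of the correspondence between zones and sign patterns of $\ws$ other than the one in \cite{zy}.

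The closest method is that of Spj{\o}tvold et al.\ \cite{spjotvold}, who select the least-norm solution of a convex parametric quadratic program and describe its pieces by a normal-cone condition. We also use a condition of this kind. What shortens the present proof is that the cone can be chosen to depend on the sign pattern alone, whatever other constraints are active. The resulting regions are then whole linear zones, and the asymmetry of the sGMC optimality system causes no difficulty.

Several ingredients are borrowed, although we prove what we use. Our cone is the intersection of a null space with a descent cone of the $\ell_1$-norm, a standard object in compressed sensing \cite{chandra}. Lemma~\ref{lem:static} is known for LASSO, and its uniqueness assertions are known for sGMC; see \cite[Lemma~1]{tib13} and \cite[Thm.~1, Sec.~6.2]{zy}. The gluing along segments in Sec.~\ref{sec:glue} is as in \cite[Thm.~2.1]{meng}. From \cite{zy} we take the sorting of parameters by $\sign(\ws)$, the maps $L_s$, and the outline of the general-position argument in Sec.~\ref{sec:gp}.

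\subsection{Paper Organization}
Sec.~\ref{sec:notation} fixes notation, and Sec.~\ref{sec:static} describes the solution set for fixed parameters. The two theorems are stated in Sec.~\ref{sec:results} and proved in Secs.~\ref{sec:proofcont} and~\ref{sec:proofzones}. The appendix lists the textbook facts that we cite.

\section{Notations}\label{sec:notation}

The parameter is $p=(b,\lambda)$, and it ranges over the open half-space $\Omega\coloneqq\R^{2m}\times(0,\infty)$. A \emph{cone} is a set invariant under multiplication by positive scalars. A \emph{sign pattern} is a vector $s\in\{-1,0,1\}^{2n}$, and $E$ always denotes the support of $s$. Subscripts select components of a vector or columns of a matrix, and $M^\dagger$ is the Moore--Penrose pseudoinverse of $M$.

A mapping $S$ with nonempty sets as values is \emph{outer semicontinuous} if $\theta_k\to\theta$, $w_k\in S(\theta_k)$ and $w_k\to w$ imply $w\in S(\theta)$. It is \emph{inner semicontinuous} if, whenever $\theta_k\to\theta$, every $w\in S(\theta)$ is a limit of points $w_k\in S(\theta_k)$. It is \emph{continuous} if it is both.

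\begin{definition}[cf.\ \cite{tib13}]\label{def:gp}
The columns $a_1,\dots,a_n$ of $A$ are in \emph{general position} if $\pm a_j\notin\aff\{\sigma_ia_i\}_{i\in J}$ whenever $|J|\le m$, $j\notin J$ and $\sigma_i\in\{\pm1\}$.
\end{definition}

\section{Static Solution-Set Geometry}\label{sec:static}

\subsection{The Min-Max Form and Its Optimality Condition}
As in \cite{zy}, let $b=(y,r)$ with an auxiliary vector $r\in\R^m$, and put
\[
G(x,z)\coloneqq\tfrac12\norm{y-Ax}_2^2+\lambda\norm{x}_1-\lambda\norm{z}_1-\tfrac{\rho}{2}\norm{Ax-Az}_2^2+\sqrt\rho\,r^\top Az .
\]
For $r=0$, the function $\max_zG(\cdot,z)$ is the sGMC objective \eqref{eq:model}--\eqref{eq:penalty}. The \emph{extended solution set} $S(p)\subset\R^{2n}$ is the set of saddle points $w=(x,z)$ of $G$.

The function $G$ is continuous, convex in $x$ and concave in $z$. Each of $G(\cdot,0)$ and $-G(0,\cdot)$ is $\lambda\norm{\cdot}_1$ plus a quadratic that is bounded below. By Fact~\ref{fact:saddle}, $S(p)$ is nonempty and is the product of the primal and dual solution sets.

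Define
\[
C\coloneqq\begin{bmatrix}A&0\\0&\sqrt\rho A\end{bmatrix},\qquad
D\coloneqq\begin{bmatrix}(1-\rho)I_m&\sqrt\rho I_m\\-\sqrt\rho I_m&I_m\end{bmatrix},\qquad
\xi(p,w)\coloneqq C^\top(b-DCw),
\]
and let $c_i$ be the $i$th column of $C$. The two halves of $-\xi(p,w)$ are the gradients of the smooth parts of $G(\cdot,z)$ and $-G(x,\cdot)$. By Fermat's rule, $w\in S(p)$ if and only if $\xi(p,w)/\lambda$ is a subgradient of $\norm{\cdot}_1$ at $w$, that is,
\begin{equation}\label{eq:OPT}\tag{OPT}
\norm{\xi(p,w)}_\infty\le\lambda\qquad\text{and}\qquad \xi(p,w)^\top w=\lambda\norm{w}_1 .
\end{equation}
Given the first condition, the second says that $\xi_i(p,w)=\lambda\sign(w_i)$ whenever $w_i\ne0$.

The off-diagonal blocks of $D$ cancel in its quadratic form, so
\begin{equation}\label{eq:D}
u^\top Du\ge(1-\rho)\norm{u}_2^2\qquad(u\in\R^{2m}).
\end{equation}
This is the only algebraic property of $D$ that we need.

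\subsection{Shape of the Solution Set}
\begin{lemma}\label{lem:static}
For every $w\in S(p)$ we have $S(p)=\{v\mid Cv=Cw,\ \norm{v}_1\le\norm{w}_1\}$.
\end{lemma}
\begin{IEEEproof}
Let $v\in S(p)$ and $u\coloneqq C(v-w)$. By \eqref{eq:OPT} and H\"older's inequality,
\[
0\le\big(\xi(p,v)-\xi(p,w)\big)^\top(v-w)=-u^\top Du ,
\]
so $Cv=Cw$ by \eqref{eq:D}. Now let $v$ be any vector with $Cv=Cw$. Then $\xi(p,v)=\xi(p,w)$, and
\[
\lambda\norm{v}_1\ge\xi(p,v)^\top v=(b-DCw)^\top Cw=\lambda\norm{w}_1 .
\]
Thus $v$ satisfies \eqref{eq:OPT} exactly when $\norm{v}_1\le\norm{w}_1$.
\end{IEEEproof}

In particular, $S(p)$ is compact and convex, and $\beta\coloneqq Cw$, $\gamma\coloneqq\norm{w}_1$ and $\xi(p,w)$ are the same for all $w\in S(p)$. The vector $\csign(p)$ of \emph{equicorrelation signs} has $i$th entry $\sign(\xi_i(p,w))$ if $|\xi_i(p,w)|=\lambda$, and $0$ otherwise.

For $\bar w\in\R^{2n}$, let $P_{\bar w}(p)$ be the unique point of $S(p)$ nearest to $\bar w$ in the $\ell_2$-norm. The \emph{min-norm solution map} is $\ws\coloneqq P_0$. Since $S(p)$ is a product, for $r=0$ the first half of $\ws(p)$ is the min-norm solution of \eqref{eq:model}--\eqref{eq:penalty}.

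\section{Min-Norm Solution Map Analysis}\label{sec:results}

\subsection{Continuity Properties}
\begin{theorem}[cf.\ {\cite[Thm.~2]{zy}}]\label{thm:cont}
The following statements hold.
\begin{enumerate}[label=(\alph*)]
\item As mappings of $(A,\rho,p)\in\R^{m\times n}\times[0,1)\times\Omega$, the set $S$ is outer semicontinuous, and $\beta$ and $\gamma$ are continuous.
\item For fixed $(A,\rho)$ there is $\kappa<\infty$ such that
\[
\norm{P_{\bar w}(p)-P_{\bar w}(p')}_2\le\kappa\norm{p-p'}_2\qquad(p,p'\in\Omega,\ \bar w\in\R^{2n}).
\]
In particular $\ws$ is continuous on $\Omega$. The mapping $S$ is also continuous on $\Omega$.
\end{enumerate}
\end{theorem}

From now on $(A,\rho)$ is fixed, except in Sec.~\ref{sec:limit}.

\subsection{Preparation for Describing the Linear Zones}
For a sign pattern $s$ and $p\in\Omega$, consider the following conditions on $w\in\R^{2n}$:
\begin{align}
\xi_i(p,w)&=\lambda s_i\quad(i\in E), & w_j&=0\quad(j\notin E),\tag{EQ}\label{eq:EQ}\\
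s_iw_i&\ge0\quad(i\in E), & |\xi_j(p,w)|&\le\lambda\quad(j\notin E).\tag{NQ}\label{eq:NQ}
\end{align}

\begin{definition}[{\cite[Def.~7 and Lemma~8]{zy}}]\label{def:cand}
The \emph{candidate solution set} $\hat S(s;p)$ consists of all $w$ satisfying \eqref{eq:EQ} and \eqref{eq:NQ}. The \emph{candidate solution map} is the linear map $L_s:\R^{2m+1}\to\R^{2n}$ given by
\[
[L_sp]_E\coloneqq(C_E^\top DC_E)^\dagger(C_E^\top b-\lambda s_E),\qquad [L_sp]_j\coloneqq0\quad(j\notin E).
\]
The \emph{candidate zone} is $\hat I(s)\coloneqq\{p\in\Omega\mid L_sp\in\hat S(s;p)\}$.
\end{definition}

In \cite{zy} these objects are written $\hat{\mathcal S}_{\text{EQ-NQ}}$, $\hat w_{\text{EQ}}$ and $\hat I_{\text{EN}}$. The set $\hat I(s)$ is convex, since it is defined by linear equations and inequalities in $p$. Comparing with \eqref{eq:OPT} gives
\begin{equation}\label{eq:cand}
\hat S(s;p)\subset S(p),\qquad\text{and}\qquad w\in\hat S(\sign(w);p)\ \text{ for all }w\in S(p).
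\end{equation}

A linear zone is a maximal full-dimensional region on which $\ws$ is given by one linear map. The term is not formally defined in \cite{zy}, so we make it precise. Sec.~\ref{sec:cover} confirms that we get the same sets as \cite[Sec.~7.2]{zy}.

\begin{definition}\label{def:zone}
For a linear map $L:\R^{2m+1}\to\R^{2n}$, let $U(L)\coloneqq\inte\{p\in\Omega\mid\ws(p)=Lp\}$. If $U(L)\neq\emptyset$, its closure in $\Omega$ is a \emph{linear zone}. A sign pattern that equals $\sign(\ws)$ throughout the interior of a zone is the \emph{indicator} of that zone.
\end{definition}

Neither convexity nor connectedness of a zone is assumed.

\subsection{Piecewise Linearity and the Correspondence between Zones and Sign Patterns}
\begin{theorem}[{\cite[Thm.~3]{zy}}]\label{thm:zones}
Let $A\in\R^{m\times n}$ and $\rho\in[0,1)$.
\begin{enumerate}[label=(\alph*)]
\item The map $\ws$ is piecewise linear: it has at most $3^{2n}$ linear zones, and they cover $\Omega$. On the interior of each zone, $\sign(\ws)$ is constant.
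\item Zones and their indicators correspond one-to-one. The zone $I(s)$ with indicator $s$ is a convex cone, $I(s)\subset\hat I(s)$, and $\ws(p)=L_sp$ for all $p\in I(s)$.
\item Suppose that the columns of $A$ are in general position, and let $s$ be the indicator of a zone. Then $I(s)=\hat I(s)$, and
\begin{align*}
\ws(p)=L_sp,\quad S(p)&=\hat S(s;p) &&\text{for all }p\in I(s),\\
\sign(\ws(p))=\csign(p)&=s &&\text{for all }p\in\inte\hat I(s).
\end{align*}
\end{enumerate}
\end{theorem}

\begin{remark}[Part (c) fails for some matrices]\label{rem:example}
Let $\rho=0$. Then $z=0$ in every solution and $r$ plays no role, so we omit both. Take
\[
A=\begin{bmatrix}1&1&1\\-1&0&1\end{bmatrix},\qquad s=(0,1,1),\qquad y=(\lambda+\mu+\nu,\ \nu),
\]
so that $(\mu,\nu,\lambda)$ are linear coordinates for $(y,\lambda)$. The vector $x=(0,\mu,\nu)$ satisfies $A^\top(y-Ax)=\lambda(1,1,1)$. As $A_E$ is invertible, $L_sp=x$ and $\hat I(s)=\{\mu,\nu\ge0,\ \lambda>0\}$. For $\mu,\nu>0$, Lemma~\ref{lem:static} gives
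\[
S(p)=\{x+t(1,-2,1)\mid 0\le t\le\mu/2\},
\]
and the norm is least at $t=0$ exactly when $\nu\ge2\mu$. Hence $s$ is the indicator of the zone $\{\nu\ge2\mu\ge0,\ \lambda>0\}$, which is smaller than $\hat I(s)$. On its interior, $\csign(p)=(1,1,1)\ne s$ and $S(p)\ne\{x\}=\hat S(s;p)$. This disproves the conjecture in \cite[Remark~5]{zy}.

The example also shows how general position must be read. Definition~\ref{def:gp} is the usual one and involves up to $m+1$ columns at a time. As printed, \cite[Def.~1]{zy} involves only $m$. The matrix above meets that weaker condition, so (c) would be false under it. The usual meaning is evidently the intended one, since \cite[Remark~5]{zy} regards $[1\ \ 1]$ as not being in general position.
\end{remark}

\begin{remark}[Comparison with the proof in \cite{zy}]
The original proof obtains the static geometry from a reformulation with a nonquadratic loss. It proves continuity by reducing to LASSO and then to a stability theorem for linear inequalities \cite{ms}. It obtains the formula for $\ws$ and the convexity of the zones from a block-matrix lemma and two analyses of Lagrange multipliers, and it uses continuity to reach the boundaries of the zones. Here the static geometry is Lemma~\ref{lem:static}. The formula, the convexity and the continuity all come from Proposition~\ref{prop:sandwich} below, whose regions already include their boundaries.
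\end{remark}

\section{Proof of Theorem \ref{thm:cont}}\label{sec:proofcont}

Both theorems rest on the following cone, which does not depend on $p$:
\[
T_s\coloneqq\{h\in\R^{2n}\mid Ch=0,\ d_s(h)\le0\},\qquad\text{where}\quad d_s(h)\coloneqq s^\top h+\sum_{j\notin E}|h_j| .
\]

\begin{lemma}\label{lem:cone}
Let $w\in\hat S(s;p)$.
\begin{enumerate}[label=(\alph*)]
\item Every point of $S(p)$ lies in $w+T_s$.
\item Every solution of \eqref{eq:EQ} lies in $w+T_s$.
\item If $\sign(w)=s$ and $h\in T_s$, then $w+th\in S(p)$ for all small $t>0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The vector $w$ vanishes outside $E$, and $s^\top w=\norm{w}_1$. Hence, for every $h$,
\[
\norm{w+h}_1\ \ge\ s^\top(w+h)+\sum_{j\notin E}|h_j|\ =\ \norm{w}_1+d_s(h),
\]
with equality if $\sign(w)=s$ and $h$ is small. By Lemma~\ref{lem:static}, the inequality gives (a) and the equality gives (c).

For (b), suppose that $w+h$ also solves \eqref{eq:EQ}. Then $h$ vanishes outside $E$ and $C^\top DCh$ vanishes on $E$. So $(Ch)^\top D(Ch)=0$, and $Ch=0$ by \eqref{eq:D}. Moreover $\lambda d_s(h)=\xi(p,w)^\top h=(b-DCw)^\top Ch=0$. Thus $h\in T_s$.
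\end{IEEEproof}

Step 1 uses this lemma to cover $\Omega$ by convex regions on which $P_{\bar w}$ is affine. Step 2 deduces part (b) of the theorem, and Step 3 proves part (a).

\subsection{Step 1: Enclose Each Sign Pattern in a Closed Convex Region}
Fix $\bar w\in\R^{2n}$; Theorem~\ref{thm:zones} will need only $\bar w=0$. Let $\Pi_s$ be the orthogonal projector onto the space of vectors $h$ that vanish outside $E$ and satisfy $C_E^\top DC_Eh_E=0$. By Fact~\ref{fact:pinv}, whenever \eqref{eq:EQ} is solvable, its solution nearest to $\bar w$ is
\[
f_s(p)\coloneqq L_sp+\Pi_s\bar w .
\]
Define
\[
Z_s(\bar w)\coloneqq\big\{p\in\Omega\ \big|\ f_s(p)\in\hat S(s;p),\ \ h^\top(f_s(p)-\bar w)\ge0\ \text{ for all }h\in T_s\big\}.
\]
This set is cut out of $\Omega$ by affine equations and non-strict affine inequalities in $p$. It is therefore convex and closed in $\Omega$.

\begin{proposition}\label{prop:sandwich}
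For every sign pattern $s$,
\[
\{p\in\Omega\mid\sign(P_{\bar w}(p))=s\}\ \subset\ Z_s(\bar w)\ \subset\ \{p\in\Omega\mid P_{\bar w}(p)=f_s(p)\}.
\]
\end{proposition}
\begin{IEEEproof}
Since $T_s$ is a cone, expanding $\norm{w+th-\bar w}_2^2$ in $t>0$ shows that, for any $w$,
\begin{equation}\label{eq:near}
h^\top(w-\bar w)\ge0\ \text{ for all }h\in T_s
\end{equation}
holds if no $h\in T_s$ decreases the distance to $\bar w$ for all small $t$. The same expansion shows that \eqref{eq:near} makes $w$ the unique point of $w+T_s$ nearest to $\bar w$.

Suppose that $w\coloneqq P_{\bar w}(p)$ has sign pattern $s$. Then $w\in\hat S(s;p)$ by \eqref{eq:cand}. By Lemma~\ref{lem:cone}(c), small steps from $w$ along $T_s$ stay in $S(p)$, so they cannot decrease the distance to $\bar w$. Hence \eqref{eq:near} holds. By Lemma~\ref{lem:cone}(b), $w$ is then the solution of \eqref{eq:EQ} nearest to $\bar w$. So $w=f_s(p)$ and $p\in Z_s(\bar w)$.

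Suppose now that $p\in Z_s(\bar w)$. Then $w\coloneqq f_s(p)$ lies in $\hat S(s;p)\subset S(p)$ and satisfies \eqref{eq:near}. By Lemma~\ref{lem:cone}(a), it is the point of $S(p)$ nearest to $\bar w$.
\end{IEEEproof}

\subsection{Step 2: Glue the Regions Together}\label{sec:glue}
Let $\kappa$ be the largest operator norm of the maps $L_s$. By Proposition~\ref{prop:sandwich}, the finitely many sets $Z_s(\bar w)$ cover $\Omega$, and $P_{\bar w}$ is $\kappa$-Lipschitz on each. Each of them meets a segment $[p,p']\subset\Omega$ in a closed subsegment or not at all. Cut $[p,p']$ at the endpoints of these subsegments. Every piece lies in one $Z_s(\bar w)$, and adding the bounds over the pieces gives the inequality in (b).

If $w\in S(p)$ and $p_k\to p$, then the points $P_w(p_k)\in S(p_k)$ converge to $P_w(p)=w$. So $S$ is inner semicontinuous on $\Omega$. Its outer semicontinuity is a special case of (a).

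\subsection{Step 3: Pass to the Limit in the Optimality Condition}\label{sec:limit}
Both conditions in \eqref{eq:OPT} are preserved under limits in $(A,\rho,p,w)$, so $S$ is outer semicontinuous. By \eqref{eq:OPT} and \eqref{eq:D}, every solution $w$ satisfies
\[
\lambda\norm{w}_1=b^\top\beta-\beta^\top D\beta\le\frac{\norm{b}_2^2}{4(1-\rho)} .
\]
Take parameters converging in $\R^{m\times n}\times[0,1)\times\Omega$, with matrices $C_k$ and solutions $w_k$. The sequence $(w_k)$ is bounded, and each of its cluster points solves the limit problem. By Lemma~\ref{lem:static}, the bounded sequence $(C_kw_k,\norm{w_k}_1)$ has only one cluster point, namely the pair $(\beta,\gamma)$ of the limit problem. This proves (a) and completes the proof of Theorem~\ref{thm:cont}.

\section{Proof of Theorem \ref{thm:zones}}\label{sec:proofzones}

For $\bar w=0$, Proposition~\ref{prop:sandwich} is the pair of inclusions \eqref{eq:sandwich0}, with
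\begin{equation}\label{eq:Z}
Z_s\coloneqq Z_s(0)=\{p\in\hat I(s)\mid h^\top L_sp\ge0\ \text{ for all }h\in T_s\}.
\end{equation}
The defining conditions are now homogeneous, so $Z_s$ is a convex cone, closed in $\Omega$. We also use a simple observation:
\begin{equation}\label{eq:pos}
\text{a nonzero linear functional that is nonnegative on an open set is positive on that set.}
\end{equation}
Steps 1 and 2 prove (a) and (b), and Steps 3 and 4 prove (c).

\subsection{Step 1: Identify Each Linear Zone with a Cone $Z_s$}\label{sec:identify}
Let $U\coloneqq U(L)$ be nonempty. Choose $p_0\in U$ at which no nonzero coordinate functional of $L$ vanishes, and put $s\coloneqq\sign(Lp_0)$. The coordinates of $L$ outside $E$ are then identically zero.

Let $i\in E$. Near $p_0$, the $i$th coordinate of the solution $Lp$ has sign $s_i$, so \eqref{eq:OPT} gives $\xi_i(p,Lp)=\lambda s_i$ there. Both sides are linear in $p$, so this identity holds for all $p$. Now \eqref{eq:OPT} forces $s_i[Lp]_i\ge0$ on all of $U$, and the inequality is strict by \eqref{eq:pos}. Therefore $\sign(\ws)=s$ throughout $U$.

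The first inclusion in \eqref{eq:sandwich0} gives $U\subset Z_s$. The second then shows that $L$ and $L_s$ agree on $U$, so $L=L_s$, and also that $\inte Z_s\subset U(L_s)=U$. Thus $U=\inte Z_s$. By Fact~\ref{fact:convex}, the closure of $U$ in $\Omega$ is $Z_s$.

So every zone has an indicator $s$, and it is determined by that indicator:
\[
I(s)=Z_s .
\]
With \eqref{eq:sandwich0} and \eqref{eq:Z}, this proves (b). It also proves that the sign is constant on the interior of each zone and that there are at most $3^{2n}$ zones.

\subsection{Step 2: Cover the Parameter Space by Linear Zones}\label{sec:cover}
The sets $Z_s$ cover $\Omega$, and those with empty interior lie in hyperplanes by Fact~\ref{fact:convex}. The union of the others is thus dense in $\Omega$. It is also closed in $\Omega$, so it equals $\Omega$. If $\inte Z_s\neq\emptyset$, then $\inte Z_s\subset U(L_s)$, and by Fact~\ref{fact:convex} the set $Z_s$ lies in the zone defined by $L_s$. Hence the zones cover $\Omega$, which completes (a).

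If the set $\{p\mid\sign(\ws(p))=s\}$ has an interior point, that point lies in $U(L_s)$. By Step 1, $s$ is then an indicator and the set lies between $\inte Z_s$ and $Z_s$. So the zones are exactly the closures in $\Omega$ of such sets, as in \cite[Sec.~7.2]{zy}.

\subsection{Step 3: Use General Position to Make the Inequalities Strict}\label{sec:gp}
Assume general position, and let $s$ be the indicator of a zone. Then $\hat I(s)\supset Z_s$ has nonempty interior. By \eqref{eq:NQ}, the following linear functionals of $p\in\R^{2m+1}$ are nonnegative on $\hat I(s)$:
\[
s_i[L_sp]_i\quad(i\in E),\qquad\qquad \lambda-\sigma\,\xi_j(p,L_sp)\quad(j\notin E,\ \sigma=\pm1).
\]
We claim that none of them is identically zero. Those of the first kind are positive on $\inte Z_s$.

Suppose that $\sigma\xi_j(p,L_sp)=\lambda$ for all $p$. Then $c_j\ne0$. If $b$ is orthogonal to all $c_i$ with $i\in E$, then $L_s(b,0)=0$, and the identity at $p=(b,0)$ gives $c_j^\top b=0$. Hence $c_j$ lies in the span of $\{c_i\}_{i\in E}$. The columns in the two blocks of $C$ lie in complementary $m$-dimensional subspaces, so
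\[
\sigma c_j=\sum_{i\in J}\alpha_is_ic_i
\]
for some $J\subset E$ with $|J|\le m$ whose indices are in the same block as $j$. Take the inner product with $b-DCL_sp$ for any $p=(b,\lambda)\in\hat I(s)$. By \eqref{eq:EQ}, we get $\lambda=\lambda\sum_{i\in J}\alpha_i$, so $\sigma c_j\in\aff\{s_ic_i\}_{i\in J}$. Since $c_j\neq0$, its block is a nonzero multiple of $A$. This contradicts Definition~\ref{def:gp} and proves the claim.

By \eqref{eq:pos}, all these functionals are positive on $\inte\hat I(s)$. As $L_sp\in S(p)$ there, we conclude that
\begin{equation}\label{eq:strict}
\sign(L_sp)=\csign(p)=s\qquad(p\in\inte\hat I(s)).
\end{equation}

\subsection{Step 4: Determine the Solution Set on the Whole Candidate Zone}
Let $g$ be the value of $\xi(p,L_sp)/\lambda$ at one interior point of $\hat I(s)$. By \eqref{eq:strict}, $g_E=s_E$ and $|g_j|<1$ for $j\notin E$. Let $h\in T_s$. Then $g^\top h=0$ because $Ch=0$, and so
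\[
0\ge d_s(h)-g^\top h=\sum_{j\notin E}\big(|h_j|-g_jh_j\big).
\]
Hence every vector in $T_s$ vanishes outside $E$.

Now let $p$ be any point of $\hat I(s)$, and let $v\in S(p)$. By Lemma~\ref{lem:cone}(a), $v-L_sp\in T_s$. So $v$ vanishes outside $E$ and $\xi(p,v)=\xi(p,L_sp)$. Thus $v$ satisfies \eqref{eq:EQ}, and then \eqref{eq:OPT} gives \eqref{eq:NQ}. Together with \eqref{eq:cand}, this shows $S(p)=\hat S(s;p)$.

The vector $L_sp$ belongs to $S(p)$ and has the least norm among all solutions of \eqref{eq:EQ}. Therefore $\ws(p)=L_sp$ on $\hat I(s)$. It follows that $\inte\hat I(s)\subset U(L_s)\subset I(s)$, and taking closures in $\Omega$ gives $\hat I(s)\subset I(s)$ by Fact~\ref{fact:convex}. With (b) and \eqref{eq:strict}, this proves (c).

\section{Conclusion}
The continuity and the piecewise linear structure of the min-norm sGMC solution map follow from two facts. The quadratic form of $D$ is positive definite, and minimality of the norm can be tested on a cone $T_s$ that depends only on the sign pattern. For arbitrary $A$, the zone with indicator $s$ is the part \eqref{eq:Z} of the candidate zone that passes this test. Under general position the whole candidate zone passes, and Remark~\ref{rem:example} shows that otherwise it may not.

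\appendices
\section{Known Facts}

\begin{fact}[{\cite[Ch.~VI, Prop.~2.2]{et}, \cite[Lemma~36.2]{rock}}]\label{fact:saddle}
Let $G:\R^n\times\R^n\to\R$ be continuous, convex in its first argument and concave in its second. Suppose that $G(x,0)\to+\infty$ as $\norm{x}_2\to\infty$ and $G(0,z)\to-\infty$ as $\norm{z}_2\to\infty$. Then $G$ has a saddle point. The saddle points are the pairs $(x,z)$ in which $x$ minimizes $\sup_{z'}G(\cdot,z')$ and $z$ maximizes $\inf_{x'}G(x',\cdot)$.
\end{fact}

\begin{fact}[Basic property of the pseudoinverse]\label{fact:pinv}
If the system $Mv=c$ is solvable, then its solution set is $M^\dagger c+\Null(M)$, and $M^\dagger c$ is orthogonal to $\Null(M)$.
\end{fact}

\begin{fact}[{\cite[Thms.~6.2 and~6.3]{rock}}]\label{fact:convex}
A convex subset of $\R^k$ with empty interior lies in a hyperplane. A convex set with nonempty interior lies in the closure of its interior.
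\end{fact}

\end{document}
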